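# A SHORT PROOF OF THE LUC–WETS THEOREM ON THE OUTER SEMICONTINUITY OF POSITIVE HULLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luc and Wets showed that the outer limit of the positive hulls of nonempty sets $W^\nu\subset\mathbb R^m$ lies in $\operatorname{pos}W$ under four hypotheses: inclusions for the ordinary, horizon, and core outer limits of the $W^\nu$, and a condition on lineality spaces. We give a short proof under the same hypotheses. The recursive case analysis of the original is replaced by a single application of the lineality condition. A second argument, equally short, shows that this condition need only be imposed on the generators, provided that the outer limit of the lineality spaces lies in $\operatorname{pos}W$. This yields a corrected form of their corollary on converging matrices.

**Key words.** positive hull, outer limit, lineality space, Carathéodory's theorem

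**AMS subject classifications.** 49J53, 52A20, 90C31

## 1. Introduction.

For a nonempty set $W\subset\mathbb R^m$, let $\operatorname{pos}W$ be the convex cone of all finite nonnegative linear combinations of its points. For a sequence of sets $C^\nu$, let $\limsup_\nu C^\nu$ be the set of limits, along subsequences, of points $t^\nu\in C^\nu$. The subject of this note is the inclusion

$$\limsup_{\nu}\operatorname{pos}W^\nu\subset\operatorname{pos}W .$$

It can fail even when $W^\nu$ converges to $W$. The main obstacle is cancellation: a bounded sequence $t^\nu\in\operatorname{pos}W^\nu$ may be a sum of unbounded multiples of points of $W^\nu$.

Walkup and Wets [4, Theorem 2] gave sufficient conditions for the inclusion when the sets consist of the columns of matrices of fixed size. Luc and Wets [1, Theorem 4.1] treated arbitrary sets and drew consequences for semi-infinite and stochastic programs. More recently, Orlitzky [2] studied the continuity of the conic hull in Hilbert space. The only earlier proof of the Luc–Wets theorem known to us is the one in [1]. It handles cancellation by peeling off the summands according to their rates of growth, with a bounded and an unbounded case at every stage.

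Our proof begins as theirs does. The use of Carathéodory's theorem, the treatment of a single summand, and the division by the length of the longest summand all come from [1]. The last of these is also the standard device for pointed cones; cf. [3, Chapters 3 and 4]. The new step is to apply the lineality hypothesis to *the longest summand plus $t^\nu$ itself*. Adding $t^\nu$ does not change the limiting direction, and the hypothesis then forces $t^\nu$ into the lineality space of $\operatorname{pos}W^\nu$. No recursion is needed.

Section 2 contains the definitions and section 3 the complete proof, which assumes no result of [1]. The last two sections are supplements. They weaken the lineality hypothesis and apply the result to matrices.

## 2. Limit cones and lineality spaces.

Throughout, $W$ and $W^\nu$, $\nu\in\mathbb N$, are nonempty subsets of $\mathbb R^m$. The *horizon outer limit* [3, Chapter 4] and the *core outer limit* [1, section 3] are

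$$\limsup{}^{\infty}_{\nu}W^\nu=\{0\}\cup\Big\{\lim_{\nu\in N}\lambda_\nu w^\nu \;\Big|\; w^\nu\in W^\nu,\ \lambda_\nu\downarrow0\Big\},$$

$$\limsup{}^{o}_{\nu}W^\nu=\Big\{\lim_{\nu\in N}\lambda_\nu w^\nu \;\Big|\; w^\nu\in W^\nu,\ \lambda_\nu\uparrow\infty\Big\},$$

where $N$ ranges over the infinite subsets of $\mathbb N$.

The *lineality space* of a convex cone $C$ containing $0$ is $\operatorname{lil}C=C\cap(-C)$, the largest linear subspace in $C$. It has the familiar property

$$x_1,\dots,x_k\in C,\quad x_1+\dots+x_k\in\operatorname{lil}C\quad\Longrightarrow\quad x_1,\dots,x_k\in\operatorname{lil}C, \tag{2.1}$$

because $-x_i=-(x_1+\dots+x_k)+\sum_{j\ne i}x_j\in C$.

We abbreviate

$$K=\operatorname{pos}W,\qquad K^\nu=\operatorname{pos}W^\nu,\qquad L=\operatorname{lil}K,\qquad L^\nu=\operatorname{lil}K^\nu,$$

and write $\mathbb R_+W^\nu=\{\lambda w\mid\lambda\ge0,\ w\in W^\nu\}$. Neither $K$ nor $K^\nu$ is assumed to be closed.

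Carathéodory's theorem for cones says that every point of $K^\nu$ is a sum of $m$ points of $\mathbb R_+W^\nu$, some of which may be zero. (In a nonnegative combination with the fewest terms the vectors are linearly independent, since otherwise subtracting a suitable multiple of a dependence relation would remove a term.)

## 3. The Luc–Wets theorem.

THEOREM 3.1 (outer semicontinuity [1, Theorem 4.1]). *Suppose that*

(a) $\limsup_\nu W^\nu\subset W$;

(b) $\limsup^\infty_\nu W^\nu\subset K$;

(c) $\limsup^o_\nu W^\nu\subset K$;

(d) *if, along a subsequence, $s^\nu\in K^\nu\setminus\{0\}$ and $s^\nu/|s^\nu|$ converges to a point of $L$, then $s^\nu\in L^\nu$ for all large $\nu$ in that subsequence, and $\limsup_\nu L^\nu\subset L$.*

*Then $\limsup_\nu K^\nu\subset K$.*

*Proof.* Hypotheses (a)–(c) give

$$\limsup_\nu\,\mathbb R_+W^\nu\subset K. \tag{3.1}$$

Indeed, let $\lambda_\nu w^\nu\to v\neq0$ along a subsequence, with $\lambda_\nu>0$ and $w^\nu\in W^\nu$. We may assume that $\lambda_\nu$ tends monotonically to some $\lambda\in[0,\infty]$. If $0<\lambda<\infty$, then $v/\lambda\in W$ by (a). If $\lambda=0$ or $\lambda=\infty$, then $v\in K$ by (b) or (c), respectively.

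Now let $t^\nu\in K^\nu$ converge to $t$ along a subsequence. By Carathéodory's theorem,

$$t^\nu=v_1^\nu+\dots+v_m^\nu,\qquad v_i^\nu\in\mathbb R_+W^\nu .$$

Number the summands so that $v_1^\nu$ is the longest, and put $r_\nu=|v_1^\nu|$. If $r_\nu$ has a bounded subsequence, then all the summands converge along a further subsequence. Their limits lie in $K$ by (3.1), so $t\in K$.

Otherwise $r_\nu\to\infty$, and we may assume that $v_i^\nu/r_\nu\to u_i$ for each $i$. The $u_i$ lie in $K$ by (3.1), and their sum is $\lim t^\nu/r_\nu=0$. By (2.1), the unit vector $u_1$ lies in $L$. Consider

$$s^\nu=v_1^\nu+t^\nu\in K^\nu .$$

Since $s^\nu/r_\nu\to u_1$, we have $s^\nu\ne0$ for large $\nu$ and $s^\nu/|s^\nu|\to u_1$. By (d), $v_1^\nu+t^\nu\in L^\nu$ for large $\nu$, and hence $t^\nu\in L^\nu$ by (2.1). The last clause of (d) now gives $t\in L\subset K$. ∎

*Remark* 3.2 (the wording of (d)). In [1], condition (d) is phrased for a cluster point of a full sequence. That phrasing implies the one above: fill in the missing indices with arbitrary nonzero points of $K^\nu$. (Indices with $K^\nu=\{0\}$ carry no directions and are understood to be skipped.) Also, the proof uses the inclusion $\limsup_\nu L^\nu\subset L$ only after verifying the premise of (d). It is therefore valid whether that inclusion is read as part of the implication or as a standing assumption.

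## 4. A condition on the generators.

Condition (d) concerns all points of $K^\nu$, and this makes it restrictive.

*Example* 4.1 (a constant half-plane). Let $W^\nu=W=\{(1,0),(-1,0),(0,1)\}$. Then (a)–(c) and the conclusion of Theorem 3.1 hold, but (d) fails.

*Detail.* Here $K^\nu=K$ is the closed upper half-plane and $L^\nu=L$ is the horizontal axis. The points $(1,1/\nu)\in K^\nu\setminus L^\nu$ converge to $(1,0)\in L$.

The recursion in [1] applies (d) only to points of $W^\nu$, whereas our proof applies it to a sum. One might suspect that the recursion is needed when only the generators are constrained. It is not: it suffices to collect the summands lying in $L^\nu$ *before* normalizing.

THEOREM 4.2 (lineality condition on the generators). *Suppose that* (a)–(c) *of Theorem* 3.1 *hold and that*

(e) *if, along a subsequence, $w^\nu\in W^\nu\setminus L^\nu$ and $w^\nu/|w^\nu|\to u$, then $u\notin L$;*

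(f) $\limsup_\nu L^\nu\subset K$.

*Then $\limsup_\nu K^\nu\subset K$.*

*Proof.* Inclusion (3.1) still holds, since it used only (a)–(c). Let $t^\nu\in K^\nu$ converge to $t$ along a subsequence. In a Carathéodory decomposition of $t^\nu$, gather the summands that lie in $L^\nu$ into one term, leaving zeros in their places. This gives

$$t^\nu=v_0^\nu+v_1^\nu+\dots+v_m^\nu,$$

where $v_0^\nu\in L^\nu$ and each nonzero $v_i^\nu$ with $i\ge1$ is a positive multiple of a point of $W^\nu\setminus L^\nu$. Put $r_\nu=\max_{i\ge1}|v_i^\nu|$, so that $|v_0^\nu|\le|t^\nu|+mr_\nu$.

Suppose that $r_\nu\to\infty$. We may assume that $v_i^\nu/r_\nu\to u_i$ for $0\le i\le m$. These limits lie in $K$, by (f) and (3.1), and their sum is $0$. By (2.1) they lie in $L$. But $|u_j|=1$ for some $j\ge1$, and then $v_j^\nu/|v_j^\nu|\to u_j\in L$, contrary to (e).

Thus $r_\nu$ has a bounded subsequence, and all $m+1$ summands converge along a further subsequence. Their limits lie in $K$, again by (f) and (3.1), so $t\in K$. ∎

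*Remark* 4.3 (comparison of the hypotheses). Condition (e) is the first clause of (d) restricted to $s^\nu\in W^\nu$. Condition (f) is necessary for the conclusion, since $L^\nu\subset K^\nu$. Hence Theorem 4.2 applies whenever Theorem 3.1 does. It also applies to Example 4.1, so it is strictly more general.

## 5. Application: Converging matrices.

In this section $W^\nu=\{a_1^\nu,\dots,a_k^\nu\}$ and $W=\{a_1,\dots,a_k\}$, where $a_i^\nu\to a_i$ for each $i$.

COROLLARY 5.1 (converging columns). *Suppose that*

(i) $\dim L^\nu=\dim L$ *for all $\nu$;*

(ii) *if $0\ne a_i\in L$, then $a_i^\nu\in L^\nu$ for all $\nu$;*

(iii) *if $a_i=0$, then every limit of $a_i^\nu/|a_i^\nu|$ along a subsequence on which $a_i^\nu\notin L^\nu$ lies in $K\setminus L$.*

*Then $\limsup_\nu K^\nu\subset K$.*

*Proof.* We check the hypotheses of Theorem 4.2. Conditions (a) and (b) follow from the convergence of the columns.

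By (2.1), $L$ is spanned by the columns it contains. Choose a basis $\{a_i\mid i\in I\}$ among them. For large $\nu$ the vectors $a_i^\nu$, $i\in I$, are linearly independent, so by (i) and (ii) they form a basis of $L^\nu$. The orthogonal projections onto $L^\nu$ therefore converge to the projection onto $L$. This gives $\limsup_\nu L^\nu\subset L$, and hence (f).

A nonzero point of the core outer limit is a positive multiple of a subsequential limit $u$ of $a_i^\nu/|a_i^\nu|$, for some $i$ with $a_i=0$. If $a_i^\nu\in L^\nu$ infinitely often along that subsequence, then $u\in K$ by (f). Otherwise $u\in K$ by (iii). This proves (c).

For (e), we may assume that $w^\nu=a_i^\nu\notin L^\nu$ with $i$ fixed. If $a_i\neq0$, the limiting direction is $a_i/|a_i|$, which lies outside $L$ by (ii). If $a_i=0$, it lies outside $L$ by (iii). ∎

The hypotheses of Walkup and Wets [4, Theorem 2], as described in [1], impose (ii) also when $a_i=0$. Condition (iii) is then vacuous, so their outer semicontinuity result follows.

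In [1, Corollary 4.6], conditions (i) and (ii) are assumed, but the limiting directions of the vanishing columns are only required to lie in $K$. That is not sufficient.

*Example* 5.2 (a vanishing column). Let $a_1^\nu=(1,0)$, $a_2^\nu=(-1,0)$, and $a_3^\nu=(1/\nu,1/\nu^2)$. The hypotheses of [1, Corollary 4.6] hold, but $\limsup_\nu K^\nu\not\subset K$.

*Detail.* Each $K^\nu$ is the closed upper half-plane, while $K=L=L^\nu$ is the horizontal axis. So (i) and (ii) hold, and $a_3^\nu/|a_3^\nu|\to(1,0)\in K$. Yet $(0,1)=\nu a_2^\nu+\nu^2a_3^\nu$ belongs to every $K^\nu$ and not to $K$. The main theorem of [1] is unaffected, since (d) fails for $s^\nu=a_3^\nu$.
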